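# On the Inconsistency of Symmetric Reweighting Methods for Multiclass Boosting with Trees of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, AdaBoost is Bayes consistent when it uses trees of a large enough fixed size and is suitably stopped. Its standard multiclass versions, SAMME and AdaBoost.M1, keep its design: they reweight the examples, treat all classes alike, and call a tree learner. We show that no method of this design is consistent for $K\ge3$ classes when the learner minimizes weighted error over trees of fixed size. On a single noise-free distribution, every such method has risk at least $(K-2)/(K-1)-\varepsilon$ with probability tending to one, however it chooses its weights, stops, and combines its trees. The constant is optimal for trees with more leaves than input dimensions. We also characterize the base classes, among those containing the constant classifiers, for which such a method can fit all noise-free samples. For SAMME with greedy CART trees of fixed depth, we give one distribution with $K=3$ on which the risk is at least $1/2$ in every round, and another on which it is eventually at least $1-\varepsilon$. In all these examples some vote of the same trees has risk zero.

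**Keywords:** multiclass classification, boosting, consistency, Bayes risk

## 1. Introduction

A sample of $n$ independent pairs $(x_i,y_i)$ is drawn from a distribution $P$ on $\mathcal X\times\{1,\dots,K\}$. A boosting method repeatedly assigns weights to these examples and asks a base learner for a classifier with small weighted error. It then combines the classifiers it has received. The method is *consistent* if, for every $P$, its probability of error approaches the Bayes risk. For $K=2$, Bartlett and Traskin (2007) proved that suitably stopped AdaBoost is consistent whenever the base class has finite VC dimension and a rich enough span. Trees on $\mathbb R^d$ with $d+1$ leaves form such a class (Breiman, 2004).

The direct multiclass versions of AdaBoost are AdaBoost.M1 (Freund and Schapire, 1997) and SAMME (Zhu et al., 2009; see also Eibl and Pfeiffer, 2002). SAMME performs coordinate descent on the loss
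$$\Psi_y(\mathbf f)=\exp(-f_y),\qquad \textstyle\sum_y f_y=0. \tag{1}$$
Zhu et al. justify this loss by its population minimizer, which gives the Bayes rule when all class probabilities are positive. However, (1) is also Example 4 of Tewari and Bartlett (2007). Those authors show that a symmetric loss is classification calibrated exactly when an associated convex set and all its coordinate projections are admissible. For (1) a projection fails this test, so the difficulty arises where some class has probability zero. Their result says that *some* sequence of approximate minimizers misses the Bayes risk. It does not say whether boosting follows such a sequence, or whether early stopping or other weights would avoid it.

We show that the failure belongs to the design of the algorithm and cannot be repaired by a choice of loss. We allow the weight of an example to depend arbitrarily on its label and on all past predictions at that example. The only requirement is that the names of the classes play no role. With an exact learner for trees of fixed size, every such method can be held at excess risk arbitrarily close to
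$$\frac{K-2}{K-1}$$
(Theorem 2). This is the error of ruling out one wrong class and guessing among the others. For trees with at least $d+1$ leaves, SAMME always rules out a least likely class, so the value is exact. Ruling out one class solves the problem only when $K=2$.

The closest earlier result is due to Mukherjee and Schapire (2013). They give a base class of two constant classifiers that meets the weak learning condition of SAMME on two examples, although no vote fits the data. Our traps generalize this example. Their base class is too poor for any method, whereas we find the obstruction inside the class of trees, which does contain a perfect vote. Brukhim et al. (2023) and Bressan et al. (2025) relate the accuracy of a black-box weak learner to the size of the label lists it can be boosted to. The idea that accuracy above $1/K$ eliminates one label appears in that line of work. Long and Servedio (2010) defeat binary convex potential boosters using label noise and a restricted base class. Our lower bound needs neither noise nor convexity.

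Section 2 defines the methods and states the main theorem. Section 3 introduces traps and shows that they are the only obstruction to fitting noise-free samples. Section 4 builds a trap for trees. Section 5 treats particular methods, including SAMME with greedily grown trees, and Section 6 concludes.

### 1.1 Reweighting with Two and Three Classes

Suppose two base classifiers $g,g'$ divide the examples evenly between them, so that each example is classified correctly by exactly one. A method that has seen only these two can shift weight from one half to the other, but can do nothing else. It gets a new classifier only if some other base classifier reaches accuracy $1/2$. With two classes and a rich base class, some classifier always exceeds $1/2$.

With three classes, richness guarantees only an accuracy above $1/3$. Consider three adjacent intervals of nearly equal mass, in each of which two labels alternate rapidly.

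| | left | middle | right |
|---|---|---|---|
| labels | $3,2,3,2,\dots$ | $1,3,1,3,\dots$ | $2,1,2,1,\dots$ |
| $g$ | 3 | 3 | 2 |
| $g'$ | 2 | 1 | 1 |

The stumps $g$ and $g'$ divide the examples evenly. Their only serious competitors predict 3 on the left and 1 on the right. Make class 2 slightly heavier in the left interval, and class 1 lighter by the same amount in the right interval. Then $g$ and $g'$ stay tied while the competitors fall behind. The learner returns $g$ or $g'$ forever, and no interval is ever split.

## 2. Symmetric Reweighting Methods and their Worst-Case Risk

Write $p_y(x)=P(Y=y\mid X=x)$. The risk $R$ of a classifier is its probability of error, and $R^*=\mathbb E[1-\max_yp_y(X)]$ is the Bayes risk. A distribution or sample is *noise-free* if the label is a function of $x$. Let $\operatorname{acc}_P(h)=P(h(X)=Y)$, and let $\hat P$ be the empirical distribution.

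Fix a base class $\mathcal H$ of maps $\mathcal X\to\{1,\dots,K\}$. An *exact base learner* receives weights $w_i\ge0$, not all zero, and returns some $h\in\mathcal H$ maximizing $\sum_iw_i\mathbf 1[h(x_i)=y_i]$. The base learner is exact everywhere except in Sections 5.3 and 5.4.

**Definition 1** *In round $t$, a **symmetric reweighting method** chooses a function $W_t:\{1,\dots,K\}^t\to[0,\infty)$ that is unchanged when one permutation of the labels is applied to all its arguments. It passes the weights*
$$w_i=W_t\big(y_i,h_1(x_i),\dots,h_{t-1}(x_i)\big)$$
*to the base learner and receives $h_t$. After $T$ rounds it outputs the classifier $x\mapsto\operatorname{pred}(h_1(x),\dots,h_T(x))$. The choices of $W_t$, $T$ and $\operatorname{pred}$ may depend arbitrarily on the sample and on the classifiers received so far. The function $\operatorname{pred}$ may be randomized and need not be symmetric.*

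Let $\mathcal T_L$ be the class of axis-parallel decision trees on $\mathbb R^d$ with at most $L$ leaves and arbitrary leaf labels. Members of $\mathcal T_2$ are *stumps*.

For a classifier $h$, put $\mathbf v_h(x)=\mathbf e_{h(x)}-\frac1K\mathbf 1$. A *vote* is a finite combination $\mathbf f=\sum\alpha_h\mathbf v_h$ with $\alpha_h\ge0$, and it predicts a largest coordinate. It is *perfect* if the true label is almost surely its unique largest coordinate. The $K$ cyclic relabelings of a tree have vectors summing to zero. Hence every linear combination of the $\mathbf v_h$, $h\in\mathcal T_L$, is a vote.

**Theorem 2** *Let $\mathcal H=\mathcal T_L$ on $\mathbb R^d$, with an exact base learner.*

*(a) Let $K\ge3$, $L\ge2$ and $\varepsilon>0$. There is a noise-free distribution with finite support and a perfect vote of stumps for which the following holds. With probability at least $1-Ce^{-cn}$, every symmetric reweighting method outputs a classifier with*
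$$R\ \ge\ \frac{K-2}{K-1}-\varepsilon .$$
*The constants $C,c>0$ depend only on $K$, $L$ and $\varepsilon$.*

*(b) Let $K\ge2$ and $L\ge d+1$. There is a symmetric reweighting method that satisfies, for every distribution,*
$$\limsup_{n\to\infty}\ \mathbb E R-R^*\ \le\ \frac{K-2}{K-1}.$$

Part (a) is proved in Section 4 and part (b) in Section 5.2. The event in (a) does not depend on the method. The bound therefore holds even if the weights and stopping time are tuned with knowledge of $P$.

## 3. A Characterization of the Base Classes that Can Be Boosted

The next definition isolates what went wrong in Section 1.1.

**Definition 3** *A **trap** of order $r\ge2$ for $\mathcal H$ consists of a noise-free distribution $P$ with finite support and classifiers $g_1,\dots,g_r\in\mathcal H$ such that:*

*(i) at each support point, $g_1(x),\dots,g_r(x)$ are distinct and one of them is the label;*

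*(ii) $\operatorname{acc}_P(g_j)=1/r$ for all $j$, and $\operatorname{acc}_P(h)\le1/r$ for all $h\in\mathcal H$;*

*(iii) some two support points with different labels have the same vector $(g_1(x),\dots,g_r(x))$.*

*Call $h\in\mathcal H$ an **outsider** if its restriction to the support differs from that of every $g_j$. The trap is **strict** if all outsiders have accuracy below $1/r$.*

**Lemma 4** *Consider a trap, and a sample from its support such that*
$$\operatorname{acc}_{\hat P}(h)\le\min_j\operatorname{acc}_{\hat P}(g_j)\quad\text{for every outsider }h. \tag{2}$$
*Then an exact base learner can answer every query of a symmetric reweighting method with one of the $g_j$. If the inequalities in (2) are strict, no exact base learner ever returns an outsider.*

**Proof** Suppose that no outsider was returned before round $t$. Take two examples $(x,y)$ and $(x',y')$ on which the same $g_j$ is correct. By (i), some permutation of the labels maps $g_k(x)$ to $g_k(x')$ for every $k$. It also maps $y$ to $y'$. The two examples therefore have the same weight in round $t$.

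Let $w>0$ be the largest weight, and let $g_j$ be correct on an example with that weight. The weighted score of $g_j$ is then $nw\operatorname{acc}_{\hat P}(g_j)$. The score of an outsider $h$ is at most $nw\operatorname{acc}_{\hat P}(h)$. Both claims follow from (2) by induction on $t$. ∎

**Theorem 5** *Let $\mathcal H$ contain the constant classifiers. The following are equivalent.*

*(a) Some symmetric reweighting method has zero training error on every noise-free sample, however the exact base learner breaks ties.*

*(b) $\mathcal H$ has no trap of any order $r\in\{2,\dots,K\}$.*

**Proof** Suppose that there is a trap. Condition (ii) is a finite system of rational linear constraints on the point masses, so it has a positive rational solution. Take a sample with that empirical distribution. By Lemma 4, the learner may answer only with the $g_j$. By (iii), the training error is then positive.

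Now suppose that there is no trap. Given the classifiers $h_1,\dots,h_t$ received so far, put two examples in the same *cell* if their prediction vectors $(h_1(x),\dots,h_t(x))$ differ by a permutation of the labels. Put them in the same *group* if the vectors $(y,h_1(x),\dots,h_t(x))$ do. Weights that are constant on groups are allowed in all later rounds.

The method works in passes. In a pass it makes one query for each current cell, with zero weight outside that cell.

- If the cell contains a group on which all of $h_1,\dots,h_t$ are wrong, the weight is uniform on that group.
- Otherwise each group of the cell gets the same total weight, spread uniformly over its examples.

The method stops after a pass that returns no classifier with a new restriction to the sample. There are finitely many restrictions, so it does stop.

A query of the first kind always returns a new classifier, because some constant classifier has positive score. So in the last pass every example is classified correctly by some $h_s$.

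Suppose that two examples with different labels still have the same prediction vector. They lie in different groups of one cell, which therefore has $r\ge2$ groups. An old classifier that is correct on one example is correct on its whole group. It cannot be correct on two groups of the cell, since the permutation relating their prediction vectors would then also relate their labels.

For each group of the cell, choose an old classifier $g_j$ that is correct on it. Two old classifiers that agree at one point of a cell agree on the whole cell. Hence the $g_j$ take distinct values at each of its points. The query for this cell returned an old classifier, so no member of $\mathcal H$ has weighted accuracy above $1/r$. The normalized weights and the $g_j$ thus form a trap, which is a contradiction.

So on the sample the label is a function of the prediction vector. We take this function as $\operatorname{pred}$. ∎

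A perfect vote gives the true label more than a $1/K$ share at every point, so one of its members has accuracy above $1/K$. A rich base class therefore has no trap of order $K$, and for $K=2$ there is nothing more to check. Traps of lower order can remain. They play the role that the coordinate projections play in Theorem 7 of Tewari and Bartlett (2007).

## 4. Traps for Decision Trees

**Proposition 6** *Let $K\ge3$, $L\ge2$, $r=K-1$ and $0<\delta\le1/(4r)$. Then $\mathcal T_L$ has a strict trap of order $r$, supported on a line, in which every function of $(g_1(x),\dots,g_r(x))$ has accuracy at most $1/r+\delta$.*

**Proof** Put $s=L-1$ and $N=rs$, and fix an integer $m>2N/\delta$. All points will lie on the first coordinate axis. Each leaf of a tree meets this axis in an interval. So the restrictions of $\mathcal T_L$ to our points are exactly the label sequences that change value at most $s$ times.

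*The distribution.* From left to right, place *regions* $0,1,\dots,N$, each made of $m$ consecutive *blocks*. A block of region $i$ has $r$ points, which carry the *indices*
$$i,\ i-1,\ \dots,\ i-r+1$$
in this order. A point of index $\ell$ has label $\ell \bmod K$, where residues are identified with $1,\dots,K$. The labels within a block are therefore distinct. The unnormalized mass of a point of index $\ell$ is
$$1-\delta\ell\ \text{ in region }0,\qquad 1+\delta(\ell-N)\ \text{ in region }N,\qquad 1\ \text{ elsewhere.}$$
These masses lie in $[1,5/4]$ in region $0$ and in $[3/4,1]$ in region $N$. Let $\mu(h)$ be the total mass of the points on which $h$ is correct.

*The classifiers.* In each region, $g_j$ predicts the label of the one index of that region that is congruent to $j$ modulo $r$. It is correct exactly on the points whose index is congruent to $j$ modulo $r$. Conditions (i) and (iii) of Definition 3 are immediate.

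The value of $g_j$ changes between regions $i-1$ and $i$ precisely when $i\equiv j\pmod r$. This happens $s$ times, so $g_j\in\mathcal T_L$. The two points next to such a change have indices $i-r$ and $i$, and $g_j$ is correct on both.

If $g_j$ uses the index $\ell$ in region $0$, it uses $\ell+N$ in region $N$. The two perturbations cancel, and $\mu(g_j)=m(N+1)$ for every $j$. After normalization each $g_j$ has accuracy $1/r$.

*Strict optimality.* Let $h$ change value at most $s$ times, and suppose that
$$\mu(h)\ge m(N+1). \tag{3}$$
We show in four steps that $h$ is one of the $g_j$. At most $s$ blocks contain a change of $h$, and their total mass is at most $5sr/4<\delta m$. In every other block, $h$ is correct on at most one point.

First, $h$ is correct somewhere in every region. Otherwise $\mu(h)<m(N+\frac14)+\delta m$, contrary to (3).

Second, on an interval where $h$ is constant, all correctly classified points have the same index. Suppose two of them had indices $\ell<\ell'$. Their labels agree, so $\ell'\ge\ell+r+1$. Points of index $\ell$ lie before region $\ell+r$, and points of index $\ell'$ lie after it. Thus $h$ predicts $\ell\bmod K$ throughout region $\ell+r$. The indices there are $\ell+1,\dots,\ell+r$, and none has this label. This contradicts the first step. Consequently the set $\Lambda$ of indices of correctly classified points has at most $s+1$ elements.

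Third, let $a=\min\Lambda$ and $b=\max\Lambda$. Consecutive elements $\ell<\ell'$ of $\Lambda$ satisfy $\ell'\le\ell+r$, since otherwise $h$ would be wrong on all of region $\ell+r$. Hence $b-a\le N$. A correctly classified point has mass at most $1-\delta a$ in region $0$, and at most $1+\delta(b-N)$ in region $N$. Therefore
$$\mu(h)<m(N+1)+\delta m\,(b-a-N)+\delta m .$$
With (3), this forces $b-a=N$, and so $\Lambda=\{a,a+r,\dots,a+N\}$.

Fourth, take $j\equiv a\pmod r$. By the third step, $h$ is correct only where $g_j$ is correct. By (3), it is correct at all such points. It must then change value at the $s$ places where $g_j$ does, with the same values on both sides. It has no changes left, so $h=g_j$ on the support. This proves (ii) and strictness.

Finally, a function of $(g_1,\dots,g_r)$ is constant on each region. Its accuracy is at most
$$\frac{N+1+\delta r}{r(N+1)}\le \frac1r+\delta. \qquad ∎$$

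**Proof of Theorem 2(a)** Take the trap of Proposition 6 with $\delta\le\varepsilon$. Outsiders have finitely many restrictions to the support, so their accuracy is at most $1/r-\Delta$ for some $\Delta>0$. By Hoeffding's inequality and a union bound, all empirical accuracies are within $\Delta/3$ of the true ones with probability at least $1-Ce^{-cn}$.

On this event (2) holds strictly. By Lemma 4, the output of any method is, on the support, a possibly randomized function of $(g_1,\dots,g_r)$. Its risk is at least $1-1/r-\varepsilon$.

On a finite subset of a line, the vectors of stumps span all functions whose coordinates sum to zero. Hence a perfect vote of stumps exists. ∎

The proof uses only the restriction of the base class to a line. It therefore also covers trees of bounded depth and trees with oblique splits.

## 5. Examples

### 5.1 Methods Covered by the Lower Bound

In AdaBoost.M1, SAMME and the reweighting form of arc-x4 (Breiman, 1998), the weight of an example depends only on which past classifiers got it right. These are symmetric reweighting methods for any choice of step sizes. So is coordinate descent over the $\mathbf v_h$ on any differentiable decreasing loss $\phi(f_y)$, convex or not.

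Definition 1 also allows any weight $\psi(f_y,f_1,\dots,f_{y-1},f_{y+1},\dots,f_K)$, where $\mathbf f$ is the current vote and $\psi\ge0$ is symmetric in its last $K-1$ arguments. All the losses in Section 5 of Tewari and Bartlett (2007) have this form. Weighting examples by a calibrated loss, or by a function of the margin $f_y-\max_{y'\ne y}f_{y'}$, is thus also subject to Theorem 2(a).

The definition does not cover methods that pass a cost for each wrong label to the learner, such as AdaBoost.MM (Mukherjee and Schapire, 2013). Nor does it cover methods that relabel the data, single out pairs of classes, subsample at random, or use real-valued base predictions.

### 5.2 SAMME with an Exact Base Learner

Fix a learning rate $\nu\in(0,1]$ and start from $\mathbf f_0=0$. In round $t$, SAMME uses normalized weights proportional to $\exp(-f_{t-1,y_i}(x_i))$. Let $a_t$ be the weighted accuracy of $h_t$, and call $\gamma_t=a_t-1/K$ its *edge*. The update is
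$$\beta_t=\log\frac{(K-1)a_t}{1-a_t},\qquad\alpha_t=\nu\beta_t,\qquad\mathbf f_t=\mathbf f_{t-1}+\alpha_t\mathbf v_{h_t}.$$
If $a_t=1$ we set $\alpha_t=1$. AdaBoost.M1 omits the factor $K-1$. Write $A_t=\alpha_1+\dots+\alpha_t$ and $\hat R_\Psi(\mathbf f)=\frac1n\sum_i\exp(-f_{y_i}(x_i))$.

The next lemma is the multiclass form of the margin estimate of Schapire et al. (1998).

**Lemma 7** *Let $\kappa(\beta)=\log\frac{e^\beta+K-1}{K}-\frac\beta K$. If $1/K\le a_t<1$, then*
$$\hat R_\Psi(\mathbf f_t)\le e^{-\nu\kappa(\beta_t)}\hat R_\Psi(\mathbf f_{t-1})\qquad\text{and}\qquad\kappa(\beta_t)\ge2\gamma_t^2 .$$
*If also $K\ge3$ and $\gamma_t\ge\gamma$ for some $\gamma\in(0,1/3]$, then $\alpha_t\ge4\nu\gamma$ and $\nu\kappa(\beta_t)\ge\alpha_t\gamma/K$.*

**Proof** A step of length $\alpha$ multiplies $\hat R_\Psi$ by
$$z(\alpha)=a_te^{-\alpha(1-1/K)}+(1-a_t)e^{\alpha/K}.$$
The function $\log z$ is convex, vanishes at $0$, and equals $-\kappa(\beta_t)$ at $\beta_t$. This gives the first inequality. The number $\kappa(\beta_t)$ is the Kullback–Leibler divergence $\mathrm{KL}(1/K\,\|\,a_t)$ between Bernoulli laws, so the second is Pinsker's inequality.

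The value of $\beta$ at edge $\gamma$ is $\log(1+K\gamma)-\log\big(1-\frac{K\gamma}{K-1}\big)$. It is at least $4\gamma$, because the logit has derivative at least $4$. It is at most $2K\gamma$ when $K\ge3$ and $\gamma\le1/3$. Since $\kappa$ is convex with $\kappa(0)=0$, the ratio $\kappa(\beta)/\beta$ is nondecreasing. Hence $\kappa(\beta_t)/\beta_t\ge2\gamma^2/(2K\gamma)=\gamma/K$. ∎

**Theorem 8** *Run SAMME for $T_n$ rounds with an exact learner for $\mathcal T_L$, where $L\ge d+1$, $T_n\to\infty$ and $T_n\log n/n\to0$. Let $\hat y^+(x)$ and $\hat y^-(x)$ be labels with the largest and smallest final score. For every $P$, the following hold with probability tending to one over the sample and an independent $X$:*

*(a) $\hat y^-(X)$ is a least probable label at $X$;*

*(b) if $p_y(X)>0$ for all $y$, then $\hat y^+(X)$ is a most probable label at $X$.*

**Proof** See Appendix A. ∎

**Proof of Theorem 2(b)** Run SAMME as in Theorem 8, and predict a uniformly random label other than $\hat y^-(x)$. When $\hat y^-(x)$ is least probable, the conditional excess risk is
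$$\max_yp_y(x)-\frac{1-\min_yp_y(x)}{K-1}\le\big(1-\min_yp_y(x)\big)\frac{K-2}{K-1}.$$
The remaining event has probability tending to zero. ∎

By Theorem 8(b), ordinary SAMME attains the Bayes risk whenever all class probabilities are almost surely positive. Replacing each training label by a uniform one with a fixed probability in $(0,1)$ ensures this and preserves the Bayes rule. Under the conditions of Theorem 8, this change makes SAMME consistent.

### 5.3 SAMME with Greedy Trees

In practice trees are grown greedily. By *CART of depth $D$* (Breiman et al., 1984) we mean the following learner. At each node of depth less than $D$, it makes a split maximizing the Gini gain
$$\sum_cw_c\|\pi_c-\pi\|^2=\sum_cw_c\|\pi_c\|^2-\|\pi\|^2 .$$
Here $\pi$ and $\pi_c$ are the weighted class distributions of the node and of its child $c$, and $w_c$ is the child's share of the weight. Each leaf gets a label of largest weight.

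**Theorem 9** *Let $K=3$ and $D\ge1$. There is a noise-free distribution on a finite subset of $\mathbb R^{D+1}$, with a perfect vote of trees of depth at most $D$, for which the following holds with probability tending to one. For every $\nu\in(0,1]$, SAMME and AdaBoost.M1 with CART of depth $D$ have risk at least $1/2$ in every round.*

**Proof** Let $X=(B,Z)$. The $D$ coordinates of $B$ are independent Bernoulli$(\lambda)$ variables, and $Z$ is independent of $B$ and uniform on $\{1,\dots,2m\}$. We choose $\lambda$ and then $m\ge3$ below. The label is $3$ if $Z$ is even. If $Z$ is odd, the label is $1$ or $2$ according to the parity of the number of ones in $B$.

The scores $\mathbf 1[B\text{ even}]$, $\mathbf 1[B\text{ odd}]$ and $2\cdot\mathbf 1[Z\text{ even}]$, once centered, form a perfect vote of trees of depth at most $D$. We work on the event that every support point has empirical mass within a factor $1\pm1/m$ of its probability.

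Call $\{B=b\}$ a *fiber*. We claim that the leaves of every tree are the $2^D$ fibers. The output is then constant on each fiber, so its risk is at least $1/2$. Assume that the claim holds in all earlier rounds.

*The weights stay balanced.* Let $u_b$ be the absolute log ratio of the weights of the two labels in fiber $b$. Up to normalization, a round multiplies the heavier of these weights by $e^{-\alpha}$, where $0\le\alpha\le\max_bu_b+\log2$. It thus replaces $u_b$ by $|u_b-\alpha|$.

Initially $u_b\le1$. The update is 1-Lipschitz, so $\max_bu_b-\min_bu_b\le1$ at all times. Hence $\alpha-u_b\le1+\log2$, and by induction $u_b\le2$ at all times. Also, the product of the two weights changes by the same factor in every fiber. So the normalized weight of each fiber is within an absolute constant factor of its probability. Within a fiber, each of the two labels has at least a $1/(1+e^2)$ share.

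*Splits on $B$ have a large gain.* Consider a node that fixes fewer than $D$ coordinates of $B$ and does not restrict $Z$. Split it on a free coordinate. If $\lambda$ is small enough in terms of $D$, each child has 99% of its weight on the fiber in which its remaining free coordinates vanish. These two fibers have opposite parity. Class 1 therefore has a share above $0.11$ in one child and at most $0.01$ in the other. The gain is at least some $c(\lambda,D)>0$ that does not depend on $m$.

*Splits on $Z$ have a small gain.* The split $Z\le k$ sends to the left a fraction $k/(2m)+O(1/m)$ of the weight of each label in each fiber. Thus $w_c\|\pi_c-\pi\|=O(1/m)$ for both children, and the gain is $O(1/m)$.

For large $m$, CART therefore splits on a free coordinate of $B$ at every node. This proves the claim. ∎

### 5.4 SAMME in the Long Run

So far the methods have failed by never looking at part of the problem. SAMME can also be driven to a strictly wrong answer on almost all the data.

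**Theorem 10** *Let $K\ge3$, $D\ge1$ and $\varepsilon\in(0,1)$. There is a noise-free distribution on a Boolean cube, with a perfect vote of stumps, that has the following property. Let the base learner be CART of depth $D$, or an exact learner for trees of depth at most $D$. For each $\nu\in(0,1]$ there is a $T_0$, independent of $n$, such that with probability tending to one SAMME has risk at least $1-\varepsilon$ in all rounds $t\ge T_0$.*

**Proof** Each tree reads at most $s=2^D$ coordinates. Put $M=50000K^3s^2$, $\tau=1/M$, $q=KM$ and $d_0=Mq$. Write $x=(u,u')\in\{0,1\}^{d_0}\times\{0,1\}^{d_0}$, and let $|u|$ be the number of ones in $u$.

The origin has label 1 and probability $1-\varepsilon$. For each $y$, probability $\varepsilon/K$ is spread uniformly over a set $U_y$ with label $y$:
$$U_1=\{|u|=6q,\ |u'|=1\},\qquad U_2=\{|u|=2q,\ u'=0\},$$
$$U_y=\{|u|=3q+y-3,\ u'=0\}\quad(y\ge3).$$

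Let $k_1=0$, and for $y\ge2$ let $k_y$ be the value of $|u|$ on $U_y$. Take the scores $2k_y|u|-k_y^2$ and add a large multiple of $|u'|$ to the first. These scores classify perfectly. They are affine in $x$, so after centering they form a vote of stumps.

We work on the event that every support point has empirical mass at least half its probability. A tree cannot tell the origin from all the points of $U_2$, so $a_t<1$ in every round.

*Step 1: the edge is bounded below.* Define an affine map $\mathbf F:\mathbb R\to\mathbb R^K$ by
$$F_1(\theta)=\tau/4,\qquad F_y(\theta)=\theta-5\tau/2\ \ (y\ge3),\qquad F_2=-\textstyle\sum_{y\ne2}F_y .$$
At every support point with label $y$ we have $F_y(|u|/d_0)\ge\tau/4$. Also $\|\mathbf F(0)\|\le5K\tau$ and $\|\mathbf F(1)\|\le2K$.

Draw an example according to the current weights, and independently a uniform coordinate $J$ of $u$. Let $\pi$ be the conditional class distribution given $(J,u_J)$. Since $\mathbf F$ is affine and its coordinates sum to zero,
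$$\tau/4\le\mathbb E\,F_Y(u_J)=\mathbb E\big\langle\pi-\tfrac1K\mathbf 1,\mathbf F(u_J)\big\rangle .$$
Since $|u|/d_0\le6\tau$ on the support,
$$\mathbb E\|\mathbf F(u_J)\|^2\le25K^2\tau^2+24K^2\tau\le27K^2\tau .$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\pi\|^2\ge1/K+\gamma$ with $\gamma=\tau/(432K^2)$.

So the root split with the largest Gini gain has $\sum_cw_c\|\pi_c\|^2\ge1/K+\gamma$. Its accuracy $\sum_cw_c\max_y\pi_{c,y}$ is at least as large, and further splits cannot lower it. Both learners therefore have $\gamma_t\ge\gamma$ in every round.

Lemma 7 now gives $A_t\ge4\nu\gamma t$ and $\hat R_\Psi(\mathbf f_t)\le e^{-\gamma A_t/K}$. Let $m_y$ be the mean of $f_{t,y}$ over $U_y$. By Jensen's inequality, $\hat R_\Psi(\mathbf f_t)\ge\frac{\varepsilon}{2K}e^{-m_y}$. Hence
$$m_y\ge\gamma A_t/K-\log(2K/\varepsilon)\quad\text{for all }y. \tag{4}$$

*Step 2: averaged votes are nearly affine.* We average over the sets $U_y$, in the manner of Minsky and Papert (1969). Let $\chi$ be one coordinate of $\mathbf v_h$, for a tree $h$ that reads the set of inputs $I$. Put
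$$\tilde\chi(x)=\chi(0)+\sum_{j\in I}x_j\big(\chi(\mathbf e_j)-\chi(0)\big).$$
If $x$ has $k$ ones in $I$, then $\chi(x)=\tilde\chi(x)$ for $k\le1$. For $k\ge2$ we have $|\chi(x)-\tilde\chi(x)|\le1+k\le3\binom k2$. On $U_y$, two given inputs both equal one with probability at most $36\tau^2$. So the mean of $|\chi-\tilde\chi|$ over $U_y$ is at most $54s^2\tau^2$.

Put $c_1=6$, $c_2=2$, and $c_y=3$ for $y\ge3$. On $U_y$, each coordinate of $u$ has mean within $K/d_0=\tau^2$ of $c_y\tau$, and each coordinate of $u'$ has mean at most $\tau^2$. Define
$$\mathbf b=\tau\sum_j\big(\mathbf f_t(\mathbf e_j)-\mathbf f_t(0)\big),$$
where $j$ runs over the coordinates of $u$. Then $\sum_yb_y=0$, and summing the estimates over the rounds gives
$$\big|m_y-f_{t,y}(0)-c_yb_y\big|\le55s^2\tau^2A_t\le\frac{\gamma A_t}{2K}. \tag{5}$$

*Step 3: the origin is misclassified.* By (4) and (5), the numbers $f_{t,y}(0)+c_yb_y$ are all positive once $t>K\log(2K/\varepsilon)/(2\nu\gamma^2)$. Multiply them by $6/c_y$, that is, by $1,3,2,\dots,2$, and add. The coordinates of $\mathbf b$ and of $\mathbf f_t(0)$ sum to zero, so the result is
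$$f_{t,2}(0)-f_{t,1}(0)>0 .$$
The origin has label 1 and probability $1-\varepsilon$, which proves the theorem. ∎

### 5.5 Summary of Examples

Table 1 collects the results. In each row the tree size is fixed before the distribution is chosen.

| Method | Base learner | Distribution | Conclusion for large $n$ |
|---|---|---|---|
| Any symmetric reweighting | exact, $L\ge2$ | a noise-free one, $K\ge3$ | risk $\ge\frac{K-2}{K-1}-\varepsilon$ in all rounds |
| SAMME, AdaBoost.M1 | CART | a noise-free one, $K=3$ | risk $\ge\frac12$ in all rounds |
| SAMME | exact or CART | a noise-free one, $K\ge3$ | risk $\ge1-\varepsilon$ in all late rounds |
| SAMME, stopped as in Theorem 8 | exact, $L\ge d+1$ | any | finds a least probable class |
| SAMME, stopped as in Theorem 8 | exact, $L\ge d+1$ | all $p_y>0$ | attains the Bayes risk |

Table 1: What reweighting achieves with trees of fixed size.

## 6. Conclusion

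The consistency of AdaBoost does not survive its most direct generalization to three or more classes. With an exact learner for trees of fixed size $L\ge d+1$, the best worst-case excess risk of a symmetric reweighting method is exactly $(K-2)/(K-1)$. The obstruction occurs where a class is locally absent, which is the situation detected by the projections of Tewari and Bartlett (2007). It persists for every symmetric weighting rule, including those derived from calibrated losses.

For greedy trees, our lower bounds concern only SAMME and AdaBoost.M1. Whether they extend to all symmetric reweighting methods remains open.

## Appendix A.

The proof of Theorem 8 follows the plan of Bartlett and Traskin (2007). The first step adapts an argument of Bickel et al. (2006).

**Lemma 11** *For all $\varepsilon\in(0,1)$, $B>0$ and $\nu\in(0,1]$ there is a $T$ with the following property. For every sample, every vote $\bar{\mathbf f}$ over $\mathcal T_L$ with coefficient sum at most $B$, and all $t\ge T$, SAMME with an exact learner satisfies*
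$$\hat R_\Psi(\mathbf f_t)\le\hat R_\Psi(\bar{\mathbf f})+\varepsilon .$$

**Proof** If some tree fits the sample, then $\hat R_\Psi(\mathbf f_t)=e^{-t(1-1/K)}$ and the claim is clear. So assume that $a_t<1$ in every round.

The edges of the $K$ cyclic relabelings of a tree sum to zero. Hence $\gamma_{t+1}\ge0$, and in round $t+1$ every tree has its edge in $[-(K-1)\gamma_{t+1},\gamma_{t+1}]$. Jensen's inequality for the weights of that round gives
$$\log\frac{\hat R_\Psi(\mathbf f_t)}{\hat R_\Psi(\bar{\mathbf f})}\le\sum_iw_i\big(\bar f_{y_i}(x_i)-f_{t,y_i}(x_i)\big)\le\gamma_{t+1}(B+KA_t). \tag{6}$$

By Lemma 7, $\hat R_\Psi(\mathbf f_t)$ is nonincreasing and at most $1$. Suppose that $\hat R_\Psi(\mathbf f_T)>\hat R_\Psi(\bar{\mathbf f})+\varepsilon$. Then the left side of (6) exceeds $\varepsilon$ for all $t\le T$, and
$$2\sum_{t\le T}\gamma_t^2\le\sum_{t\le T}\kappa(\beta_t)\le\nu^{-1}\log(1/\varepsilon). \tag{7}$$

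Since $\kappa(\beta)\to\infty$ as $\beta\to\infty$, (7) confines the $\beta_t$ to a bounded interval. On that interval the edge, as a function of $\beta$, has derivative bounded away from zero. Thus $\beta_t\le C_1\gamma_t$, and by (7) and the Cauchy–Schwarz inequality $A_t\le C_2\sqrt t$. The constants depend only on $\varepsilon$, $\nu$ and $K$.

Now (6) gives $\gamma_{t+1}\ge\varepsilon/(B+KC_2\sqrt t)$ for $t<T$. The squares of these numbers have a divergent sum, which contradicts (7) when $T$ is large. ∎

**Proof of Theorem 8** For $\mathbf f\in\mathbb R^K$ with zero sum, let
$$\Phi(\mathbf p,\mathbf f)=\sum_yp_ye^{-f_y},\qquad\Phi^*(\mathbf p)=K\prod_yp_y^{1/K}.$$
By the inequality of arithmetic and geometric means, $\Phi\ge\Phi^*$ and $\Phi^*\le1$. Put $R^*_\Psi=\mathbb E\,\Phi^*(\mathbf p(X))$.

*Approximation.* For $\eta>0$, the centered version of $(\log(p_y(x)+\eta))_y$ is bounded. Its expected loss is at most $\mathbb E\,K\prod_y(p_y(X)+\eta)^{1/K}$, which tends to $R_\Psi^*$ as $\eta\to0$.

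A bounded measurable function can be approximated in probability by uniformly bounded step functions on boxes. A tree with $d+1$ leaves can isolate an orthant, so every such step function with zero coordinate sum is a vote. Hence there are votes with expected loss arbitrarily close to $R^*_\Psi$. By Lemma 11,
$$\limsup_n\mathbb E\hat R_\Psi(\mathbf f_{T_n})\le R_\Psi^* . \tag{8}$$

*Estimation.* We use the Vapnik–Chervonenkis inequality in the following form (Devroye and Lugosi, 2001, Chapter 3). If a class of sets has at most $S$ traces on any $n$ points, then $\mathbb E\sup_A|\hat P(A)-P(A)|\le C\sqrt{\log(2S)/n}$ for an absolute constant $C$.

The class $\mathcal T_L$ has at most $(n+1)^V$ restrictions to $n$ points, where $V$ depends only on $d$, $L$ and $K$. For $T$ fixed trees and a vote $\mathbf f$ of them, the set $\{(x,y):f_y(x)<c\}$ is a halfspace in the $T$ indicators of correctness. So, over all votes of $T_n$ trees and all $c$, these sets have at most $(n+1)^{VT_n+T_n+1}$ traces. Their uniform deviation therefore tends to zero in expectation.

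For fixed $M$, we have $\min(M,e^{-f_y})=\int_0^M\mathbf 1[f_y<-\log z]\,dz$. With (8), this gives
$$\limsup_n\mathbb E\,G_n\le R^*_\Psi,\qquad G_n=\sum_yp_y(X)\min\big(M,e^{-f_{T_n,y}(X)}\big). \tag{9}$$

*Removing the truncation.* Let $D_n=\Phi(\mathbf p(X),\mathbf f_{T_n}(X))-\Phi^*(\mathbf p(X))$. Let $E_M$ be the event that every nonzero $p_y(X)$ is at least $2/M$. On $E_M$, either the truncation has no effect or $G_n\ge2$. In both cases $G_n-\Phi^*\ge\min(1,D_n)$. Outside $E_M$ we have $G_n-\Phi^*\ge-1$. By (9),
$$\limsup_n\mathbb E\min(1,D_n)\le2P(E_M^c).$$
Letting $M\to\infty$ shows that $D_n\to0$ in probability.

*Reading off the labels.* Fix $\mathbf p$, and take vectors $\mathbf f^{(k)}$ with zero sum such that $\Phi(\mathbf p,\mathbf f^{(k)})\to\Phi^*(\mathbf p)$.

If all $p_y>0$, then $\Phi(\mathbf p,\cdot)$ is strictly convex and has bounded sublevel sets. So $\mathbf f^{(k)}$ converges to the centered version of $(\log p_y)_y$. Its largest and smallest coordinates then eventually belong to most probable and least probable labels, respectively.

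If some $p_y=0$, then $\Phi^*(\mathbf p)=0$, and $f^{(k)}_y\to+\infty$ for every label of positive probability. The smallest coordinate is never positive, so it eventually belongs to a label of probability zero.

Every subsequence of $D_n$ has a further subsequence that tends to zero almost surely. Along it, (a) and (b) almost surely hold from some point on. Their probabilities therefore tend to one. ∎
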